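\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hu}{\hat u}

\title{Kernel Convex Clustering of Arbitrary Distributions: Consistency with Normalised Weights and a Sharp Bandwidth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel convex clustering fuses centroids in a reproducing kernel Hilbert space, with the aim of finding clusters of any shape. We determine what it recovers from an i.i.d.\ sample of an arbitrary distribution on $\R^d$. The clusters of a distribution are taken to be the pieces that no cut of zero perimeter can split. They may touch, be unbounded, or have different dimensions. We use a bounded continuous characteristic kernel, row-normalised exponential weights of bandwidth $\eps_n\to0$, and a penalty that diverges slowly enough, at a pace depending on the distribution. If $\liminf n\eps_n^{d+1}>0$, then for every distribution the centroids in each cluster converge to its kernel mean embedding, and rounding them at a small tolerance recovers the partition. No rounding is needed if each cluster carries a point mass or a small uniform Lipschitz patch. For $d\ge2$ the bandwidth condition is also necessary. When it fails, there is a compactly supported distribution on which, along a subsequence, every value of the penalty gives a wrong answer. We also show that the consistency theorem fails for finite-dimensional feature maps when $d\geq 2$ and for nearest-neighbour weights, and that no method can attain it with tuning that is the same for all distributions.
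\end{abstract}

\section{Introduction}

Convex clustering \citep{pelckmans,hocking,lindsten} attaches a centroid $u_i$ to each of the points $x_1,\dots,x_n\in\R^d$ and solves
\begin{equation}\label{eq:cc}
\min_{u_1,\dots,u_n}\ \frac12\sum_{i=1}^n|x_i-u_i|^2+\gamma\sum_{i<j}w_{ij}|u_i-u_j| .
\end{equation}
Points with equal centroids form a cluster. The objective is strongly convex, so there is no initialisation to choose. It is much less clear which feature of the underlying distribution the solution estimates.

With equal weights, the clusters have disjoint convex hulls \citep{nguyen}, and even two nearby balls cannot be separated \citep{dm24}. The recovery theorems of \citet{zhu}, \citet{panahi} and \citet{sun} impose separation inequalities on the cluster means. The error bounds of \citet{tan} and \citet{rosen} concern centres observed with sub-Gaussian noise. The work closest to ours is that of \citet{dm22}. Using exponential weights with a shrinking bandwidth, they prove that the centroids converge in mean square, with a rate, to the means of the components of the support. Those components must be bounded, effectively star-shaped Lipschitz domains with disjoint closures, and the density must be Lipschitz and bounded below on them.

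Following a suggestion of \citet{zhu}, \citet{pan} replace $x_i$ in \eqref{eq:cc} by its image in a reproducing kernel Hilbert space. They show how to solve the resulting problem, kernel convex clustering (KCC), and report that it finds non-convex clusters. Their consistency statement allows fewer than $\sqrt n$ positive weights, which leaves almost every point unpenalised. They list cluster recovery as an open direction.

The penalty in \eqref{eq:cc} is a graph total variation. Its continuum limit is known on Lipschitz domains with continuous densities bounded above and below, where for $d\ge3$ any vanishing bandwidth much larger than $(\log n/n)^{1/d}$ suffices \citep{gts}. \citet{gt} treats nearest-neighbour graphs under the same conditions, and names unbounded supports and supports of varying dimension as settings still to be covered. In regression, by contrast, consistency for \emph{every} distribution has been known since \citet{stone}. We ask whether a statement of that generality holds for KCC.

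\paragraph{Contribution.} We work with a bounded continuous characteristic kernel and row-normalised exponential weights of bandwidth $\eps_n\to0$.
\begin{enumerate}
\item If $\liminf n\eps_n^{d+1}>0$ and the penalty diverges slowly enough, KCC followed by a small rounding recovers the zero-perimeter clusters of every distribution on $\R^d$ (Theorem~\ref{thm:main}). Under a mild local condition, KCC itself fuses all but $o(n)$ points of each cluster exactly. We know of no earlier consistency theorem for localised convex clustering that is free of assumptions on the distribution.
\item For $d\ge2$ the bandwidth condition is necessary, even if an oracle picks the penalty after seeing the data (Theorem~\ref{thm:sharp}). The threshold is thus exactly $n^{-1/(d+1)}$, with no logarithm. It lies polynomially above the scale that suffices for regular densities.
\item The theorem fails for every finite-dimensional feature map when $d\ge2$, and hence for \eqref{eq:cc}. It also fails for nearest-neighbour weights. The dependence of the tuning on the distribution cannot be avoided by any method (Section~\ref{sec:compare}).
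\end{enumerate}

\section{Proposed Method}

\subsection{A Motivating Example}

Spread some mass over the disc $\{|x|\le2\}\subset\R^2$ with density proportional to $\bigl||x|-1\bigr|^{1/10}$. Put the rest on a half-line leaving the disc radially, with an exponential density. There are three natural groups: an inner disc, a ring and a tail. A transition of width $r$ across the unit circle has total variation $O(r^{1/10})$ with respect to the distribution, and one that goes round the foot of the tail has total variation $O(r)$. Both cuts are free in the limit.

The recovery results above do not cover this example. The support is connected and unbounded, it has two different dimensions, and the inner disc and the ring have the same mean. Theorem~\ref{thm:main} shows that KCC finds the three groups.

\subsection{Problem Formulation}

Let $x_1,x_2,\dots$ be i.i.d.\ with law $\mu$, an arbitrary Borel probability measure on $\R^d$. Let $K(x,y)=\langle\phi(x),\phi(y)\rangle$ be a kernel with feature map $\phi:\R^d\to\cH$. Unless stated otherwise, we assume the following.

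\medskip\noindent
\textbf{(K)} The kernel is continuous and $K(x,x)\le1$. It is \emph{characteristic}: the mean embedding $P\mapsto\int\phi\,dP$ is injective on probability measures.
\medskip

Gaussian and Laplace kernels of any fixed scale satisfy (K) \citep{sriper}. For a bandwidth $\eps=\eps_n$, set
\begin{equation}\label{eq:w}
p_{ij}=\frac{e^{-|x_i-x_j|/\eps}}{\sum_{l=1}^n e^{-|x_i-x_l|/\eps}},
\qquad
w_{ij}=\frac{p_{ij}+p_{ji}}{\eps}.
\end{equation}
The denominator includes the term $l=i$. For $\gamma>0$, let $\hu=(\hu_1,\dots,\hu_n)\in\cH^n$ be the unique solution of
\begin{equation}\label{eq:kcc}
\min_{u_1,\dots,u_n\in\cH}\ \frac12\sum_{i=1}^n\|\phi(x_i)-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\| .
\end{equation}
This is the problem of \citet{pan} with a particular choice of weights, so their reduction to convex clustering in $\R^n$ applies to it.

\subsection{The Clusters of a Distribution}

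Let $\cS$ be the set of smooth functions $f:\R^d\to[0,1]$, and put $\cE(f)=\int|\nabla f|\,d\mu$.

\begin{definition}
A Borel set $A$ is \emph{detachable} if there are $f_k\in\cS$ with $f_k\to\one_A$ in $L^2(\mu)$ and $\cE(f_k)\to0$. The detachable sets form a $\sigma$-algebra $\cD$ (Lemma~\ref{lem:pop}). A \emph{cluster} is an atom of $\cD$: a detachable set of positive mass whose detachable subsets all have zero or full mass in it. Clusters are identified up to null sets. We write $x\sim y$ if $x$ and $y$ lie in the same cluster.
\end{definition}

Thus a set is detachable when its relaxed perimeter vanishes. The relaxation is that of \citet{miranda}, written with smooth functions. The clusters are analogues of the indecomposable components of \citet{acmm} and \citet{bpr}.

Two tangent balls in dimension $d\ge2$ are two clusters, and two crossing segments are one. The clusters need not exhaust the mass: the Cantor distribution has none, and its sample should be split into singletons. A continuous positive density on $\R^d$, such as a Gaussian mixture, has a single cluster. Our target is therefore connectedness in the sense of the measure, which is a different notion from that of modes.

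The true centroid of a point is
\[
m(x)=\E[\phi(x_1)\mid\cD](x).
\]
On a cluster $C$ this is the mean embedding $m_C=\mu(C)^{-1}\int_C\phi\,d\mu$.

\begin{definition}
A \emph{patch} is a positive multiple of the image of Lebesgue measure under a Lipschitz map $[0,1]^s\to\R^d$, for some $s\ge1$. A cluster $C$ is \emph{anchored} if $\nu\le\mu|_C$ for some patch $\nu$.
\end{definition}

A point mass is a patch. One patch, however small, anchors a cluster, and the rest of that cluster may be arbitrary. By Lemma~\ref{lem:pop}(c), all clusters are anchored if $\mu$ is a countable mixture of point masses and of continuous densities on $C^1$ submanifolds. The submanifolds may have any dimensions and may intersect in any way.

\subsection{Getting the Partition}

Given a tolerance $\tau\ge0$, label the points by
\[
z_i=\min\{j:\|\hu_i-\hu_j\|\le\tau\},
\]
as in the rounding of \citet{ckr}. For $\tau=0$ this is the usual output of convex clustering: $z_i=z_j$ exactly when $\hu_i=\hu_j$. We measure the error by
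\[
L_n(\gamma)=\frac1n\sum_{i=1}^n\|\hu_i-m(x_i)\|^2,
\qquad
R_n(\gamma,\tau)=\binom n2^{-1}\sum_{i<j}\bigl|\one\{z_i=z_j\}-\one\{x_i\sim x_j\}\bigr| .
\]
The second loss is one minus the Rand index.

\section{Theoretical Properties}

We first state the consistency theorem and then its converse. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Assume (K), use the weights \eqref{eq:w}, and suppose that
\begin{equation}\label{eq:band}
\eps_n\to0,\qquad \liminf_{n\to\infty}n\eps_n^{d+1}>0 .
\end{equation}
For every Borel probability measure $\mu$ on $\R^d$ there is a sequence $\Gamma_n\to\infty$, depending on $\mu$, $K$ and $(\eps_n)$, such that the following hold for every deterministic sequence $\gamma_n\to\infty$ with $\gamma_n\le\Gamma_n$.
\begin{enumerate}
\item[(i)] $\E L_n(\gamma_n)\to0$.
\item[(ii)] $\lim_{\tau\downarrow0}\limsup_{n\to\infty}\E R_n(\gamma_n,\tau)=0$.
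\item[(iii)] In each anchored cluster, all but $o_P(n)$ sample points have exactly the same centroid. If all clusters are anchored, then $\E R_n(\gamma_n,0)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
By a diagonal argument, (i) gives
\[
\lim_{\gamma\to\infty}\limsup_{n\to\infty}\E L_n(\gamma)=0\qquad\text{for every }\mu,
\]
and similarly for the other parts. In this form no tuning depends on $\mu$. The theorem gives no rate.
\end{remark}

\begin{remark}
Two facts drive the proof. First, the rows of $(p_{ij})$ at nearby points agree up to a bounded factor, however irregular the data are. A function on the sample with small penalty therefore extends to a smooth function with small $\cE$. This replaces the lower bound on the density used in earlier work. Second, the optimality of $\hu$ controls the penalty at every magnification of $\cH$. So if the centroids of a cluster are close but not equal, we can magnify them and extract a cheap cut of that cluster. This turns approximate fusion into exact fusion.
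\end{remark}

\begin{theorem}\label{thm:sharp}
Assume (K), use the weights \eqref{eq:w}, and let $d\ge2$. Suppose that $\eps_n\to0$ and $\liminf n\eps_n^{d+1}=0$. Then there are a compactly supported $\mu$ whose clusters are all anchored, a constant $c>0$ and a subsequence of sample sizes along which, with probability tending to one,
\[
\inf_{\gamma>0}L_n(\gamma)\ge c
\qquad\text{and}\qquad
\inf_{\gamma>0}\ \inf_{0\le\tau\le c}R_n(\gamma,\tau)\ge c .
\]
\end{theorem}

For $d\ge2$ and vanishing bandwidths, the solution path therefore contains a consistent estimate for every distribution if and only if $\liminf n\eps_n^{d+1}>0$.

\begin{remark}
The exponent has a simple explanation. A bounded region has about $\eps^{-d}$ cells of side $\eps$, and in each of them the sample can miss a mass of order $1/n$. A jump across a cell costs $1/\eps$ per unit mass. So the sample can overlook a perimeter of order $1/(n\eps^{d+1})$. The distribution in Theorem~\ref{thm:sharp} realises this loss. It joins two points by interlaced branching networks, like arteries and veins, which meet only in capillaries too light to be sampled.
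\end{remark}

\section{Comparison with Other Methods}\label{sec:compare}

We now test the other ingredients of Theorem~\ref{thm:main}. The first result shows what the kernel contributes. It covers the Euclidean problem \eqref{eq:cc} and all polynomial kernels.

\begin{proposition}\label{prop:finite}
Let $d\ge2$, use the weights \eqref{eq:w}, and assume \eqref{eq:band}. In place of (K), let $\phi$ be any continuous map into a finite-dimensional $\cH$. There are $\gamma_0<\infty$ and a compactly supported $\mu$ with two anchored clusters of mass $1/2$ such that, with probability tending to one, $\hu_1=\dots=\hu_n$ for all $\gamma\ge\gamma_0$.
\end{proposition}

Nearest-neighbour weights, which \citet{pan} use in their experiments, can make the opposite mistake.

\begin{proposition}\label{prop:knn}
Assume (K) and let $1\le k_n=o(n)$. In place of \eqref{eq:w}, take nonnegative weights that vanish unless one of $x_i,x_j$ is among the $k_n$ nearest neighbours of the other. There are $c>0$ and a $\mu$ consisting of one anchored cluster such that, along a subsequence, $\inf_\gamma L_n(\gamma)\ge c$ with probability tending to one.
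\end{proposition}

Finally, $\Gamma_n$ has to depend on $\mu$, and data-driven tuning does not help. The obstruction is of the kind studied by \citet{donoho}.

\begin{proposition}\label{prop:nfl}
No sequence of rules mapping samples to partitions has expected Rand loss tending to zero for every compactly supported $\mu$ whose clusters are all anchored.
\end{proposition}

\section{Conclusion}

With a characteristic kernel, normalised exponential weights and a slowly growing penalty, KCC estimates the zero-perimeter clusters of an arbitrary distribution. For $d\ge2$ and vanishing bandwidths, this holds exactly when the bandwidth is at least of order $n^{-1/(d+1)}$. Two questions are not settled here. We do not determine the threshold for $d=1$. For clusters that are not anchored, we prove recovery only after rounding.

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2001)]{acmm} L.~Ambrosio, V.~Caselles, S.~Masnou and J.-M.~Morel. Connected components of sets of finite perimeter and applications to image processing. \emph{J. Eur. Math. Soc.} 3, 2001.
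\bibitem[Bonicatto et~al.(2019)]{bpr} P.~Bonicatto, E.~Pasqualetto and T.~Rajala. Indecomposable sets of finite perimeter in doubling metric measure spaces. arXiv:1907.10869, 2019.
\bibitem[Calinescu et~al.(2005)]{ckr} G.~Calinescu, H.~Karloff and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.} 34, 2005.
\bibitem[Devroye and Wagner(1980)]{dw} L.~Devroye and T.~Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Ann. Statist.} 8, 1980.
\bibitem[Donoho(1988)]{donoho} D.~Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1988.
\bibitem[Dunlap and Mourrat(2022)]{dm22} A.~Dunlap and J.-C.~Mourrat. Local versions of sum-of-norms clustering. \emph{SIAM J. Math. Data Sci.} 4, 2022.
\bibitem[Dunlap and Mourrat(2024)]{dm24} A.~Dunlap and J.-C.~Mourrat. Sum-of-norms clustering does not separate nearby balls. \emph{J. Mach. Learn. Res.} 25, 2024.
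\bibitem[Garc\'ia Trillos(2019)]{gt} N.~Garc\'ia Trillos. Variational limits of $k$-NN graph-based functionals on data clouds. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem[Garc\'ia Trillos et~al.(2020)]{gmt} N.~Garc\'ia Trillos, R.~Murray and M.~Thorpe. From graph cuts to isoperimetric inequalities: convergence rates of Cheeger cuts on data clouds. arXiv:2004.09304, 2020.
\bibitem[Garc\'ia Trillos and Slep\v{c}ev(2016)]{gts} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.} 220, 2016.
\bibitem[Goemans and Williamson(1995)]{gw} M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42, 1995.
\bibitem[Hocking et~al.(2011)]{hocking} T.~Hocking, A.~Joulin, F.~Bach and J.-P.~Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. \emph{ICML}, 2011.
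\bibitem[Lindsten et~al.(2011)]{lindsten} F.~Lindsten, H.~Ohlsson and L.~Ljung. Clustering using sum-of-norms regularization. \emph{IEEE Statistical Signal Processing Workshop}, 2011.
\bibitem[Miranda(2003)]{miranda} M.~Miranda Jr. Functions of bounded variation on ``good'' metric spaces. \emph{J. Math. Pures Appl.} 82, 2003.
\bibitem[Nguyen and Mamitsuka(2021)]{nguyen} C.~H.~Nguyen and H.~Mamitsuka. On convex clustering solutions. arXiv preprint, 2021.
\bibitem[Pan et~al.(2025)]{pan} S.~Pan, K.~Bose, D.~Paul, S.~Chakraborty and S.~Das. A new framework for convex clustering in kernel spaces: finite sample bounds, consistency and performance insights. arXiv:2511.05159, 2025.
\bibitem[Panahi et~al.(2017)]{panahi} A.~Panahi, D.~Dubhashi, F.~Johansson and C.~Bhattacharyya. Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. \emph{ICML}, 2017.
\bibitem[Pelckmans et~al.(2005)]{pelckmans} K.~Pelckmans, J.~De Brabanter, J.~Suykens and B.~De Moor. Convex clustering shrinkage. \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.
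\bibitem[Rosen and Xu(2026)]{rosen} S.~Rosen and J.~Xu. Affinity graph connectivity in convex clustering. arXiv:2605.24673, 2026.
\bibitem[Sriperumbudur et~al.(2010)]{sriper} B.~Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf and G.~Lanckriet. Hilbert space embeddings and metrics on probability measures. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem[Stone(1977)]{stone} C.~Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
\bibitem[Sun et~al.(2021)]{sun} D.~Sun, K.-C.~Toh and Y.~Yuan. Convex clustering: model, theoretical guarantee and efficient algorithm. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Tan and Witten(2015)]{tan} K.~M.~Tan and D.~Witten. Statistical properties of convex clustering. \emph{Electron. J. Stat.} 9, 2015.
\bibitem[Zhu et~al.(2014)]{zhu} C.~Zhu, H.~Xu, C.~Leng and S.~Yan. Convex optimization procedure for clustering: theoretical revisit. \emph{NIPS}, 2014.
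\end{thebibliography}

\appendix
\section*{Appendix}

\section{Problem Statement and Notation}

We identify a function on $\R^d$ with its vector of values on the sample, and write $\mu_n$ for the empirical measure. For $u,u'$ in $\cH^n$ or $\R^n$, let $\langle u,u'\rangle_n=\frac1n\sum_i\langle u_i,u_i'\rangle$, with norm $\|\cdot\|_n$, and put
\[
D_i(u)=\sum_jp_{ij}\|u_i-u_j\|,\qquad
T(u)=\frac1n\sum_{i<j}w_{ij}\|u_i-u_j\|=\frac1{n\eps}\sum_iD_i(u).
\]
Then $\hu$ minimises $\frac12\|\phi-u\|_n^2+\gamma T(u)$. It is characterised by
\begin{equation}\label{eq:vi}
\langle\phi-\hu,\,u-\hu\rangle_n\le\gamma\bigl(T(u)-T(\hu)\bigr)\qquad\text{for all }u\in\cH^n .
\end{equation}
Taking $u=\hu+y\one_S$ with $y\in\cH$ gives, for every set $S$ of indices,
\begin{equation}\label{eq:cut}
\Bigl\|\frac1n\sum_{i\in S}(\phi(x_i)-\hu_i)\Bigr\|\le\gamma T(\one_S).
\end{equation}
Projecting the centroids onto the unit ball does not increase the objective, and the objective at $u=0$ is at most $1/2$. Hence
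\begin{equation}\label{eq:basic}
\|\hu_i\|\le1,\qquad\|\phi-\hu\|_n\le1,\qquad T(\hu)\le\frac1{2\gamma}.
\end{equation}
By symmetry of \eqref{eq:w} and uniqueness, equal sample points have equal centroids. The space $\cH$ is separable because $K$ is continuous.

We write $B_R$ for the ball of radius $R$ about the origin. We fix cutoffs $\chi_R\in\cS$ equal to $1$ on $B_R$ and to $0$ outside $B_{2R}$, with $|\nabla\chi_R|\le2/R$. Constants $C_d$ depend only on $d$ and may change from line to line.

\section{Theoretical Proofs}

\subsection{Properties of the Clusters}

\begin{lemma}\label{lem:pop}
\begin{enumerate}
\item[(a)] $\cD$ is a $\sigma$-algebra. If $f_k\in\cS$ and $\cE(f_k)\to0$, then every weak limit point of $(f_k)$ in $L^2(\mu)$ is $\cD$-measurable.
\item[(b)] For $\mu\otimes\mu$-almost every $(x,y)$, we have $m(x)=m(y)$ if and only if $x\sim y$.
\item[(c)] Every patch $\nu\le\mu$ is carried by one cluster. So all clusters are anchored if $\mu$ is absolutely continuous with respect to a countable sum of such patches.
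\item[(d)] Let $\psi$ be bounded with $\E[\psi\mid\cD]=0$, and let $C$ be an anchored cluster. As $t\to0$,
\[
\sup_{f\in\cS,\ \cE(f)\le t}\Bigl|\int\psi f\,d\mu\Bigr|\to0,
\qquad
\sup_{f\in\cS,\ \cE(f)\le t}\ \min_{c\in[0,1]}\int_C|f-c|\,d\mu\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal N$ be the set of strong $L^2(\mu)$ limits of sequences in $\cS$ with $\cE\to0$. It is closed. By the product and chain rules, it is stable under products and under composition with smooth maps $[0,1]\to[0,1]$. Hence $\cD=\{A:\one_A\in\mathcal N\}$ is a $\sigma$-algebra. If $f\in\mathcal N$, then $\one_{\{f>t\}}$ is a pointwise limit of such compositions, so $f$ is $\cD$-measurable. Finally, $\cS$ and $\cE$ are convex, so Mazur's lemma puts every weak limit point in $\mathcal N$.

(b) Choose $A_1,A_2,\ldots\in\cD$ whose indicators are $L^2(\mu)$-dense among those of $\cD$. The map $\sigma=(\one_{A_l})_{l\ge1}$ generates $\cD$ up to null sets, and the clusters are its level sets of positive mass. Let $\mu_s$ be the conditional law given $\sigma=s$. For almost every $s$ it is carried by $\{\sigma=s\}$, so these laws are pairwise distinct. Since $m(x)=\int\phi\,d\mu_{\sigma(x)}$ and the kernel is characteristic, $m(x)=m(y)$ is almost surely equivalent to $\sigma(x)=\sigma(y)$. By Fubini's theorem, the latter is almost surely equivalent to $x\sim y$.

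(c) Let $\Psi$ be the Lipschitz map defining $\nu$. The $L^1$ Poincar\'e inequality on the cube, applied to $f\circ\Psi$, gives a constant $\kappa$ with
\begin{equation}\label{eq:poinc}
\min_{c\in[0,1]}\int|f-c|\,d\nu\le\kappa\int|\nabla f|\,d\nu\le\kappa\,\cE(f)\qquad(f\in\cS).
\end{equation}
So each $\one_{A_l}$, and hence $\sigma$, is $\nu$-almost everywhere constant.

(d) Let $\cE(f_k)\to0$. It suffices to prove each convergence along a subsequence. A weak limit point $f$ is $\cD$-measurable, so $\int\psi f\,d\mu=0$. This proves the first claim.

For the second, let $\nu\le\mu|_C$ be a patch. By \eqref{eq:poinc}, a subsequence converges in $L^1(\nu)$ to a constant $c$. The functions $g_k=(f_k-c)^2$ lie in $\cS$ and satisfy $\cE(g_k)\to0$. Along a further subsequence they converge weakly to some $g$, which is constant on $C$ by (a). Since $d\nu/d\mu$ is bounded, $\int g\,d\nu=\lim\int g_k\,d\nu=0$. So $g=0$ on $C$, and $\int_C(f_k-c)^2d\mu\to0$.
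\end{proof}

\subsection{From the Distribution to the Sample}

The next lemma rests on a covering argument from distribution-free regression \citep{stone,dw}.

\begin{lemma}\label{lem:upper}
If $\eps_n\to0$, there are deterministic functions $g_n:\R^d\to\cH$ with $\int\|g_n-m\|^2d\mu\to0$ and $\E T(g_n)\to0$.
\end{lemma}

\begin{proof}
Tile $\R^d$ by cubes of diameter $\eps$. If a cube $Q$ contains $n_Q$ sample points and $x_i\in Q$, the denominator of $p_{ij}$ is at least $n_Q/e$. So for every $j$,
\[
\sum_ip_{ij}\,e^{|x_i-x_j|/(2\eps)}\le e\sum_Qe^{-\operatorname{dist}(x_j,Q)/(2\eps)}\le C_d .
\]
For compactly supported $f\in\cS$ we have
\[
|f(x_i)-f(x_j)|\le|\nabla f(x_j)|\,|x_i-x_j|+\|\nabla^2f\|_\infty|x_i-x_j|^2 .
\]
Multiply by $p_{ij}/(n\eps)$ and sum, first over $i$. This gives
\[
\E T(f)\le C_d\bigl(\cE(f)+\eps\|\nabla^2f\|_\infty\bigr).
\]
Now approximate $m$ in $L^2(\mu;\cH)$ by a finite sum $\sum_ly_l\one_{A_l}$ with $y_l\in\cH$ and $A_l\in\cD$. Replace each indicator by a nearby $f_l\in\cS$ with small $\cE(f_l)$. We may take $f_l$ compactly supported, because $\cE(\chi_Rf)\le\cE(f)+2/R$. For each $\delta>0$ this yields $g=\sum_ly_lf_l$ with $\int\|g-m\|^2d\mu\le\delta$ and $\limsup_n\E T(g)\le\delta$. A diagonal argument finishes the proof.
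\end{proof}

\subsection{From the Sample to the Distribution}

Smoothing a function on a graph is a standard step in continuum limits; see for example \citet{gmt}. With the weights \eqref{eq:w}, it gives bounds for every configuration of points. For $u\in\cH^n$ or $u\in\R^n$, define the smooth function
\[
v(x)=\sum_lq_l(x)u_l,\qquad
q_l(x)=\frac{e^{-\omega_l(x)}}{\sum_je^{-\omega_j(x)}},\qquad
\omega_l(x)=\sqrt{1+|x-x_l|^2/\eps^2}.
\]

\begin{lemma}\label{lem:interp}
Let $M>0$ and $A=e^{2M+1}$. If $|x-x_i|\le M\eps$, then $\|v(x)-u_i\|\le AD_i(u)$. In particular,
\begin{equation}\label{eq:near}
\|u_i-u_j\|\le A\bigl(D_i(u)+D_j(u)\bigr)\qquad\text{whenever }|x_i-x_j|\le M\eps .
\end{equation}
If $u\in[0,1]^n$, then $|\nabla v|\le1/\eps$ everywhere, and $|\nabla v(x)|\le2AD_i(u)/\eps$ for $|x-x_i|\le M\eps$.
\end{lemma}

\begin{proof}
For such $x$, the difference $\omega_l(x)-|x_i-x_l|/\eps$ lies in $[-M,M+1]$ for all $l$. Hence $q_l(x)\le Ap_{il}$, and
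\[
\|v(x)-u_i\|\le\sum_lq_l(x)\|u_l-u_i\|\le AD_i(u).
\]
Using this at $x=x_j$ for both $i$ and $j$ gives \eqref{eq:near}. For scalar $u$ we have $\nabla v=-\sum_lq_l(u_l-v)\nabla\omega_l$ and $|\nabla\omega_l|\le1/\eps$. The two gradient bounds follow from $|u_l-v|\le1$ and from $|u_l-v|\le|u_l-u_i|+|u_i-v|$.
\end{proof}

The lower bound on the bandwidth enters the proof of Theorem~\ref{thm:main} only through the next lemma.

\begin{lemma}\label{lem:transfer}
Assume \eqref{eq:band}. Let $t_n\to0$ and $\mathcal F_n=\{f\in[0,1]^n:T(f)\le t_n\}$. For $\psi$ and $C$ as in Lemma~\ref{lem:pop}(d), in probability,
\[
\sup_{f\in\mathcal F_n}\Bigl|\frac1n\sum_i\psi(x_i)f_i\Bigr|\to0,
\qquad
\sup_{f\in\mathcal F_n}\ \min_{c\in[0,1]}\frac1n\sum_{i:\,x_i\in C}|f_i-c|\to0 .
\]
\end{lemma}

\begin{proof}
Choose $M=M_n\to\infty$ so slowly that $At_n\to0$ and $M\eps\to0$, where $A=e^{2M+1}$. Put $R=\sqrt M$. Cover $B_{2R}$ by $N\le C_d(R/(M\eps))^d$ disjoint cubes of diameter $M\eps$. By \eqref{eq:band},
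\begin{equation}\label{eq:N}
\frac N{n\eps}\le\frac{C_dM^{-d/2}}{n\eps^{d+1}}\to0 .
\end{equation}
Let $U$ be the union of the cubes with $\mu_n(Q)<\mu(Q)/2$. By Chebyshev's inequality, a cube of positive mass has this property with probability at most $4/(n\mu(Q))$. So $\E\mu(U)\le4N/n$, and $\mu(U)/\eps\to0$ in probability. Call the other cubes of positive mass \emph{good}.

Fix $f\in\mathcal F_n$. In each cube containing sample points, let $i(Q)$ minimise $D_i=D_i(f)$. Then
\begin{equation}\label{eq:good}
\sum_{Q\text{ good}}\mu(Q)D_{i(Q)}\le\frac2n\sum_iD_i\le2\eps t_n .
\end{equation}

\textbf{Bounding the energy.} Let $v$ be the smoothing of $f$ and put $\tilde f=\chi_Rv\in\cS$. Lemma~\ref{lem:interp} and \eqref{eq:good} give
\begin{equation}\label{eq:energy}
\cE(\tilde f)\le\frac2R+4At_n+\frac{\mu(U)}\eps .
\end{equation}

\textbf{Comparing the averages.} Let $|\zeta|\le1$ be a fixed Borel function, and let $\theta:[0,1]\to[0,1]$ be $1$-Lipschitz. Let $y$ be the function equal to $\theta(f_{i(Q)})$ on each cube containing sample points, and to zero elsewhere. By \eqref{eq:near},
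\[
\frac1n\sum_i|\theta(f_i)-y(x_i)|\le\mu_n(B_R^c)+2A\eps t_n .
\]
By Lemma~\ref{lem:interp} and \eqref{eq:good},
\[
\int|\theta(\tilde f)-y|\,d\mu\le\mu(B_R^c)+\mu(U)+2A\eps t_n .
\]
Moreover $|\int\zeta y\,d(\mu_n-\mu)|\le\sum_Q|\int_Q\zeta\,d(\mu_n-\mu)|$. The last sum has mean at most $\sum_Q\sqrt{\mu(Q)/n}\le\sqrt{N/n}$, which tends to zero by \eqref{eq:N}. None of these bounds depends on $f$ or $\theta$. Therefore
\begin{equation}\label{eq:avg}
\sup_{f\in\mathcal F_n}\sup_\theta\Bigl|\frac1n\sum_i\zeta(x_i)\theta(f_i)-\int\zeta\,\theta(\tilde f)\,d\mu\Bigr|\to0\quad\text{in probability}.
\end{equation}

The right side of \eqref{eq:energy} is also independent of $f$ and tends to zero in probability. So Lemma~\ref{lem:pop}(d) applies to $\tilde f$ uniformly in $f$. For the first claim, use \eqref{eq:avg} with $\zeta$ a multiple of $\psi$ and $\theta(s)=s$. For the second, use it with $\zeta=\one_C$ and $\theta(s)=|s-c|$.
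\end{proof}

\subsection{Exact Fusion}

The next lemma is deterministic and holds for any nonnegative weights.

\begin{lemma}\label{lem:fuse}
\begin{enumerate}
\item[(a)] For $a\in\cH$ and $t>0$, the vector $f_i=\min(\|\hu_i-a\|/t,1)$ satisfies $T(f)\le1/\gamma$.
\item[(b)] Let $I$ be a nonempty set of indices and $0<\delta\le1/2$. Either at least $(1-\delta)|I|$ of the centroids $\hu_i$, $i\in I$, coincide, or there is a set $S$ with
\[
T(\one_S)\le\frac{80}{\gamma\delta},\qquad\min(|I\cap S|,|I\setminus S|)\ge\frac{\delta|I|}{80}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $r_i=\|\hu_i-a\|$. Let $u_i$ be obtained by moving $\hu_i$ a distance $\min(r_i,t)$ straight towards $a$. Up to a translation, this map is the identity minus the projection onto a ball, so it is nonexpansive. Thus
\[
\Delta_{ij}:=\|\hu_i-\hu_j\|-\|u_i-u_j\|\ge0 .
\]
If $r_i,r_j\le t$, then $\Delta_{ij}=\|\hu_i-\hu_j\|$. If $r_i\le t<r_j$, then $\|u_i-u_j\|=r_j-t$, so $\Delta_{ij}\ge t-r_i$. In all cases $\Delta_{ij}\ge|\min(r_i,t)-\min(r_j,t)|$. By \eqref{eq:vi} and \eqref{eq:basic},
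\begin{equation}\label{eq:zoom}
\frac1n\sum_{i<j}w_{ij}\Delta_{ij}=T(\hu)-T(u)\le\frac1\gamma\langle\phi-\hu,\hu-u\rangle_n\le\frac t\gamma .
\end{equation}
This proves (a).

(b) Consider closed balls centred at some $\hu_i$, $i\in I$, that contain at least $(1-\delta)|I|$ of the centroids of $I$. Let $s$ be the least radius of such a ball, and let $a$ be its centre. If $s=0$, the first alternative holds. Suppose $s>0$. By minimality, for each $i\in I$ more than $\delta|I|$ indices $j\in I$ satisfy $\|\hu_i-\hu_j\|\ge s$.

Put $y_i=(\hu_i-a)/s$, and let $\theta_{ij}$ be the angle between $(y_i,1)$ and $(y_j,1)$ in $\cH\oplus\R$. Then
\[
\frac{\|y_i-y_j\|}{\sqrt{(1+\|y_i\|^2)(1+\|y_j\|^2)}}\le\theta_{ij}\le\|y_i-y_j\| .
\]
The left bound holds for $\sin\theta_{ij}$, since the two vectors span a parallelogram of area at least $\|y_i-y_j\|$. The right bound holds because radial projection onto the unit sphere does not lengthen the segment joining them.

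Let $\rho$ be uniform on $[1,2]$, and let $G$ be an independent standard Gaussian vector in the span of the vectors $(y_i,1)$. Set
\[
S=\{i:\|y_i\|\le\rho,\ \langle G,(y_i,1)\rangle>0\}.
\]
The hyperplane separates $i$ from $j$ with probability $\theta_{ij}/\pi$ \citep{gw}. Take $t=2s$ in (a). The sphere of radius $\rho$ separates $i$ from $j$ with probability at most $\Delta_{ij}/s$. The hyperplane matters otherwise only when $\|y_i\|,\|y_j\|\le2$, and then $\theta_{ij}\le\Delta_{ij}/s$. So $S$ separates $i$ from $j$ with probability at most $2\Delta_{ij}/s$, and \eqref{eq:zoom} gives $\E T(\one_S)\le4/\gamma$.

Now let $\|y_i\|\le1$ and $\|y_i-y_j\|\ge1$, and condition on $\rho$. If $\|y_j\|>\rho$, the pair is separated with probability $1/2$. Otherwise it is separated with probability at least $1/(\pi\sqrt{10})>1/10$. Such pairs make up a fraction at least $(1-\delta)\delta$ of $I\times I$. Hence the separated fraction
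\[
X=2|I\cap S|\,|I\setminus S|/|I|^2\le1/2
\]
has mean at least $\delta/20$. The event $T(\one_S)>80/(\gamma\delta)$ has probability at most $\delta/20$, so it contributes at most $\delta/40$ to this mean. Some outcome outside that event therefore has $X\ge\delta/40$, which gives the second alternative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $g_n$ from Lemma~\ref{lem:upper} and put $\Gamma_n=(\E T(g_n)+1/n)^{-1/2}$. Then $\Gamma_n\to\infty$ and $\gamma_n\E T(g_n)\to0$.

\textbf{Part (i).} Inequality \eqref{eq:vi} with $u=g_n$ gives
\[
\|\hu-g_n\|_n^2\le\langle\phi-g_n,\hu-g_n\rangle_n+\gamma_nT(g_n).
\]
The vectors $\phi$, $m$ and $\hu$ are bounded, $\E\|g_n-m\|_n^2\to0$, and $\E\langle\phi-m,m\rangle_n=0$. Therefore
\[
\E L_n(\gamma_n)\le\E\langle\phi-m,\hu\rangle_n+o(1).
\]
Let $(b_l)$ be an orthonormal basis of $\cH$ and put $\psi_l=\langle\phi-m,b_l\rangle$, so that $\E[\psi_l\mid\cD]=0$. Take $t_n=1/\gamma_n$. By \eqref{eq:basic}, the vector $(1+\langle\hu,b_l\rangle)/2$ lies in $\mathcal F_n$, and so does the constant $1$. Lemma~\ref{lem:transfer} and boundedness give $\frac1n\sum_i\psi_l(x_i)\langle\hu_i,b_l\rangle\to0$ in mean, for each $l$. The coordinates $l>l_0$ together contribute at most $(\sum_{l>l_0}\int\psi_l^2d\mu)^{1/2}$ in mean. Letting $l_0\to\infty$ proves (i).

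\textbf{Part (ii).} Fix $\tau>0$ and call $i$ \emph{accurate} if $\|\hu_i-m(x_i)\|\le\tau/2$. By exchangeability, the probability of this does not depend on $i$, and by (i) it tends to one.

If $z_i=z_j$, then $\|\hu_i-\hu_j\|\le2\tau$. So the expected fraction of wrongly joined pairs is at most
\begin{equation}\label{eq:merge}
\mathbb P\bigl(x_1\not\sim x_2,\ \|m(x_1)-m(x_2)\|\le3\tau\bigr)+o(1).
\end{equation}
By Lemma~\ref{lem:pop}(b), the first term tends to zero with $\tau$.

The expected fraction of pairs inside a cluster $C$ is $\mu(C)^2$, which is summable over clusters. So for wrongly split pairs it suffices to treat one cluster. Let $J$ be the first index in the infinite sample with $\|m(x_J)-m_C\|\le2\tau$. By Lemma~\ref{lem:pop}(b),
\[
\mathbb P(x_J\in C)=\frac{\mu(C)}{\mu\{\|m-m_C\|\le2\tau\}}\to1\qquad(\tau\to0).
\]
Since $J$ is almost surely finite, the indices $1,\dots,J$ are all accurate with probability tending to one as $n\to\infty$. If they are, and $x_J\in C$, then every accurate $i$ with $x_i\in C$ has $z_i=J$. This proves (ii).

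\textbf{Part (iii).} Let $C$ be anchored and $I=\{i:x_i\in C\}$, so that $|I|/n\to\mu(C)>0$. Fix $\delta\in(0,1/2]$ and take $t_n=80/(\gamma_n\delta)$. We have
\[
\min_{c\in[0,1]}\sum_{i\in I}|\one_S(i)-c|=\min(|I\cap S|,|I\setminus S|).
\]
So Lemma~\ref{lem:transfer} rules out the second alternative of Lemma~\ref{lem:fuse}(b) with probability tending to one. As $\delta$ is arbitrary, all but $o_P(n)$ centroids of $I$ coincide.

If all clusters are anchored, the fraction of wrongly split pairs at tolerance zero thus tends to zero in mean. The bound \eqref{eq:merge} applies, for every $\tau>0$, to the pairs wrongly joined at tolerance zero. Hence $\E R_n(\gamma_n,0)\to0$. \qed

\subsection{A Branching Network}

Put $s_0=1$ and $s_k=2s_{k-1}+2k^2$, so that $2^k\le s_k\le13\cdot2^k$. We write $(\xi,\eta)$ for coordinates in the plane.

\begin{lemma}\label{lem:net}
For each $k\ge0$ there is a random polygonal path $P_k$ in $[-s_k,s_k]^2$, taking finitely many values, from $(-s_k,0)$ to $(s_k,0)$. It has length at most $8s_k$ and carries a marked point. The expected arclength measures $\alpha_k$ and $\beta_k$ of its parts before and after the mark satisfy:
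\begin{enumerate}
\item[(a)] $\alpha_k$ is supported in $\{\xi\le s_k-k^2\}$, and $\beta_k$ in $\{\xi\ge-s_k+k^2\}$;
\item[(b)] $J_k:=\iint e^{-|x-y|/2}\,d\alpha_k(x)\,d\beta_k(y)\le C_0\,4^{-k}$, with an absolute constant $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_0$ be the straight segment, marked at its midpoint. For $k\ge1$ write $s=s_{k-1}$, $g=k^2$ and $g'=(k-1)^2$. Place two translates of the previous square with centres $(s+g,\pm(s+g))$, together with their mirror images in the vertical axis. In all four copies, the path enters on the side facing that axis.

Choose a copy uniformly at random, and let its centre be $(\sigma(s+g),\eta_0)$ with $\sigma=\pm1$. The new path consists of three parts:
\begin{itemize}
\item the \emph{inlet} $(0,s_k)\to(0,\eta_0)\to(\sigma g,\eta_0)$;
\item an independent $P_{k-1}$ in the chosen copy, whose mark is kept;
\item the \emph{outlet} $(\sigma(2s+g),\eta_0)\to(\sigma s_k,\eta_0)\to(\sigma s_k,-s_k)\to(0,-s_k)$.
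\end{itemize}
At the end we rotate by a quarter turn, taking $(0,s_k)$ to $(-s_k,0)$. The inlet and outlet have total length $3s_k+2g\le4s_k$, so the whole length is at most $8s+4s_k\le8s_k$.

We argue before the rotation. The measure $\alpha_k$ lives in $\{\eta\ge-s_k+g\}$ and $\beta_k$ lives in $\{\eta\le s_k-g\}$, which gives (a).

For (b), we use (a) at level $k-1$ and the inequality $g'\le2s$. All of $\alpha_k$ lies in $\{|\xi|\le2s+g-g',\ \eta\ge-s_k+g\}$, while the outlets lie in $\{|\xi|\ge2s+g\}\cup\{\eta=-s_k\}$. The inlets lie in $\{|\xi|\le g\}$, while the part of $\beta_k$ inside the copies lies in $\{|\xi|\ge g+g'\}$. Distinct copies are at least $2g$ apart. So a point of $\alpha_k$ and a point of $\beta_k$ are at least $g'$ apart unless both come from the same copy. Each copy has weight $1/4$ in both measures, and hence
\[
J_k\le\tfrac4{16}J_{k-1}+64s_k^2\,e^{-(k-1)^2/2}.
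\]
Multiplying by $4^k$ and summing over $k$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We build a distribution with two parts. In one, two distinct clusters fuse unless $\gamma$ is small. In the other, a single cluster breaks apart whenever $\gamma$ is that small.

Choose $n_1<n_2<\cdots$ with
\[
n_j\ge2^{8j},\qquad\eps_{n_j}\le2^{-j-2},\qquad n_j\eps_{n_j}^{d+1}\le2^{-(d+5)j}.
\]
We can arrange that either $\eps_{n_j}\ge n_j^{-3/4}$ for all $j$ (Case 1), or $\eps_{n_j}<n_j^{-3/4}$ for all $j$ (Case 2). Put $h_j=\max(\eps_{n_j},n_j^{-3/4})$. We write $n,\eps,h$ for $n_j,\eps_{n_j},h_j$, and ``with high probability'' refers to $j\to\infty$. The events used below do not depend on $\gamma$.

\textbf{Two clusters that fuse early.} Let $e_1$ be the first coordinate vector, $a'=3e_1$ and $b'=4e_1$. Let $\lambda_j$ be uniform on $\lceil1/h_j\rceil+1$ equally spaced sites running from $a'$ to $b'$. Set
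\[
\mu=\frac12\mu_0+\frac16\Bigl(\delta_{a'}+\delta_{b'}+\sum_{j\ge1}2^{-j}\lambda_j\Bigr).
\]
The probability measure $\mu_0$, specified below, will be a countable sum of patches with compact support in $\{-1\le x\cdot e_1\le2\}$. So all clusters are anchored, by Lemma~\ref{lem:pop}(c).

A purely atomic measure on the line has derivative zero Lebesgue-almost everywhere. So there is $t\in(3,4)$ with $\mu\{|x\cdot e_1-t|\le r\}=o(r)$ as $r\to0$. The half-space $\{x\cdot e_1>t\}$ is then detachable. Thus $a'\not\sim b'$, and $m(a')\ne m(b')$ by Lemma~\ref{lem:pop}(b). With high probability, each of $a'$ and $b'$ makes up at least $1/7$ of the sample. If their centroids coincide, both losses are therefore bounded below by a positive constant.

It remains to treat the values of $\gamma$ for which these two centroids differ. Lemma~\ref{lem:fuse}(a) then gives $f$ with $T(f)\le1/\gamma$ that equals $0$ at $a'$ and $1$ at $b'$, and takes equal values at equal sample points. Each site of $\lambda_j$ has mass at least $2^{-j}h/18$, and $n2^{-j}h\ge n^{1/8}$. By Chernoff's bound, with high probability every site occurs at least $n2^{-j}h/36$ times in the sample.

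In Case 1 we have $h=\eps$. Summing \eqref{eq:near} with $M=1$ along the chain gives $1\le2e^3\sum_{\text{sites}}D(f)$, so $T(f)\ge2^{-j}/(72e^3)$. In Case 2, consecutive sites are joined by a weight of at least $e^{-h/\eps}/(n\eps)$, so $T(f)\ge e^{-h/\eps}/(n^2\eps)$. We may therefore assume
\begin{equation}\label{eq:small}
\gamma\le72e^3\,2^j\ \ \text{in Case 1},\qquad\gamma\le n^2\eps\,e^{h/\eps}\ \ \text{in Case 2}.
\end{equation}
Under \eqref{eq:small} we shall find two groups of points in one cluster, each a fixed positive fraction of the sample, whose centroids stay a fixed distance apart. This bounds $L_n$ from below, and also $R_n$ for all sufficiently small $\tau$.

\textbf{Case 1: the distribution.} Let $k_j$ be the largest $k$ with $h_js_k\le2^{-j-2}$. Then $2^{-k_j}\le104\cdot2^jh_j$. Start with the planar segment from $(0,0)$ to $(1,0)$. For every $j$, replace its part inside the square $(2^{-j},0)+h_j[-s_{k_j},s_{k_j}]^2$ by the correspondingly scaled path $P_{k_j}$. These squares are disjoint, and the resulting random path has length at most $3$.

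Let $Z$ be independent and uniform on $[0,1]^{d-2}$; it is absent if $d=2$. Go straight from $a=-e_1$ to $(0,0,Z)$, follow the planar path with $Z$ fixed, and go straight from $(1,0,Z)$ to $b=2e_1$. Let $\nu$ be the expected arclength measure of this path. It is a finite measure and a countable sum of patches. By (K), $\Delta=\|\phi(a)-\phi(b)\|$ is positive. Take $\mu_0$ proportional to
\[
\delta_a+\delta_b+\kappa\nu,\qquad\text{where }\kappa\,\nu(\R^d)=\Delta/10 .
\]
Every $f\in\cS$ satisfies $|f(a)-f(b)|\le\int|\nabla f|\,d\nu$. So a detachable set contains both of $a,b$ or neither, and $a\sim b$.

\textbf{Case 1: a cheap cut.} Split each path at its mark in the $j$th square. This writes $\nu=\nu^-+\nu^+$. Put $\mu^-=\delta_a+\kappa\nu^-$, $\mu^+=\delta_b+\kappa\nu^+$ and $k=k_j$. We claim that
\begin{equation}\label{eq:inter}
\iint e^{-|x-y|/\eps}\,d\mu^-(x)\,d\mu^+(y)\le C_d\bigl(\eps^d4^{-k}+e^{-k^2}\bigr)\le C_d\,2^{(d+2)j}\eps^{d+2}.
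\end{equation}
Consider first pairs with both points over the $j$th square. Their distance is at least the average of their planar distance and their distance in the other coordinates. They thus contribute at most $C_d\,\eps^2J_k\,\eps^{d-2}$, to which Lemma~\ref{lem:net}(b) applies. The path before the square lies to its left, and the path after it lies to its right. So by Lemma~\ref{lem:net}(a), all other pairs are at least $k^2\eps$ apart. This gives the first inequality. The second follows from $e^{-k^2}\le C_d2^{-(d+2)k}$ and $2^{-k}\le104\cdot2^j\eps$.

Let $S^\pm$ be the sets of sample points drawn from the components $\mu^\pm$. The rest of $\mu$ is at distance at least $1$ from both, and $e^{-1/\eps}\le C_d\eps^{d+2}$. Since $w_{il}\le2e^{-|x_i-x_l|/\eps}/\eps$, inequality \eqref{eq:inter} gives
\[
\E T(\one_{S^\pm})\le C_d\,2^{(d+2)j}\,n\eps^{d+1}\le C_d\,8^{-j}.
\]
So with high probability $T(\one_{S^\pm})\le4^{-j}$, and \eqref{eq:small} makes the right side of \eqref{eq:cut} tend to zero for both sets.

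The set $S^-$ consists of the copies of $a$, which share a centroid $\hu_a$, and of at most $\Delta/10+o_P(1)$ times as many other points. Each residual has norm at most $2$. Hence \eqref{eq:cut} gives $\|\hu_a-\phi(a)\|\le\Delta/5+o_P(1)$, and likewise at $b$. Thus $\|\hu_a-\hu_b\|\ge\Delta/2$ with high probability. The copies of $a$ and of $b$ are the required groups.

\textbf{Case 2.} Let $\mu_0$ be uniform on $[0,1]^d$, which is then one cluster. Call a sample point of the cube \emph{isolated} if no other lies within distance $5h\log n$. Since $d\ge2$, we have $n(h\log n)^d\to0$, so all but $o_P(n)$ points of the cube are isolated. For such a point, \eqref{eq:cut} with $S=\{i\}$, together with \eqref{eq:small} and $h\ge\eps$, gives
\[
\|\phi(x_i)-\hu_i\|\le\gamma\sum_{l\ne i}w_{il}\le2n^3e^{(1-5\log n)h/\eps}\le2e\,n^{-2}.
\]
The map $\phi$ is continuous and injective, so there are two subcubes whose images are a positive distance apart. Their isolated points are the required groups. \qed

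\subsection{Proofs for Section~\ref{sec:compare}}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Here $c$ and $C$ denote positive constants independent of $n$.

Choose points $a_0,\dots,a_s$ whose images form an affine basis of the affine hull of $\phi(\R^d)$, and let $y$ be the barycentre of these images. Choose $b_l$ close to $a_l$, with all the points distinct, so that $y$ is also in the relative interior of the simplex with vertices $\phi(b_l)$. As $d\ge2$, there is a simple polygonal arc, parametrised by arclength $t$, that visits all the $a_l$ at negative times and all the $b_l$ at positive times.

On each half of the arc, put a small mass with density proportional to $|t|$. Complete it to a probability measure with atoms at the $a_l$, respectively the $b_l$. Since $y$ is interior to both simplices, the atoms can be weighted so that both measures have mean embedding $y$. Let $\mu$ be their average.

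On a compact subarc avoiding $t=0$, the oscillation of $f\in\cS$ is at most a constant times $\cE(f)$. So each half lies in one cluster. A transition over $-r\le t\le0$ has gradient $O(1/r)$ on a set of mass $O(r^2)$, so each half is detachable. The halves are therefore two anchored clusters.

Cut the arc into consecutive pieces $I_1,\dots,I_N$ of lengths between $\eps/2$ and $\eps$, containing $n_1,\dots,n_N$ sample points. Let $t_l$ be the time separating $I_l$ from $I_{l+1}$. Both pieces have mass at least $c\eps(|t_l|+\eps)$. With $\bar\phi$ the sample mean of $\phi$, put
\[
F_l=\frac1n\sum_{x_i\in I_1\cup\dots\cup I_l}(\phi(x_i)-\bar\phi).
\]
The integral of $\phi-y$ over the negative half vanishes, so its integral over $I_1\cup\dots\cup I_l$ has norm at most $C|t_l|$. By \eqref{eq:band}, $n\eps^2\ge cn^{1/3}$. The bounds of Hoeffding and Chernoff then show that, with probability tending to one, for all $l<N$,
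\[
\|F_l\|\le C(|t_l|+\eps)\le\frac{C\min(n_l,n_{l+1})}{n\eps}.
\]
Given $u\in\cH^n$, let $i(l)$ minimise $D_i(u)$ in $I_l$. Since $F_N=0$, summation by parts gives
\[
\langle\phi-\bar\phi,u\rangle_n=\frac1n\sum_l\sum_{x_i\in I_l}\langle\phi(x_i)-\bar\phi,\,u_i-u_{i(l)}\rangle+\sum_{l<N}\langle F_l,\,u_{i(l)}-u_{i(l+1)}\rangle .
\]
By \eqref{eq:near} with $M=2$, the first sum is at most $C\eps T(u)$ and the second at most $CT(u)$. So the constant vector $\bar\phi$ satisfies \eqref{eq:vi} for all $\gamma$ above a constant $\gamma_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:knn}]
We work on a line in $\R^d$. Choose increasing $n_j\ge4^j$ with $2^{-j}n_j/k_{n_j}\to\infty$. Put $y_j=\frac12+4^{-j}$, $y_j'=y_j+n_j^{-2}$ and
\[
\mu=\tfrac12\,\mathrm{Unif}[0,1]+\sum_{j\ge1}2^{-j-2}(\delta_{y_j}+\delta_{y_j'}).
\]
The oscillation of $f\in\cS$ on $[0,1]$ is at most $2\cE(f)$. So there is one cluster, it is anchored, and $m=\int\phi\,d\mu$.

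At $n=n_j$, with probability tending to one, each of $y_j,y_j'$ occurs more than $k_n$ times and no sample point lies between them. Then no edge joins $S=\{i:x_i\le y_j\}$ to its complement. Inequality \eqref{eq:cut} holds for any weights, so $\hu$ and $\phi$ have the same average over $S$, for every $\gamma$. This average converges in probability to the embedding of $\mu$ conditioned on $[0,\frac12]$, which differs from $m$ by (K). Since $|S|/n\to1/4$, Jensen's inequality bounds $L_n$ from below.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nfl}]
Suppose such rules exist. We work on a line and choose radii $1=r_0>r_1>\cdots$ inductively. Let $\mu_k$ have density proportional to $2^{-l}$ on $r_{l+1}<|x|\le r_l$ for $l<k$, and to $2^{-k}$ on $|x|\le r_k$. It has one anchored cluster. So there is $n_k\ge k$ at which the rule joins, in expectation under $\mu_k$, at least $9/10$ of all pairs.

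Now take $r_{k+1}\le r_k/2$ so small that, whatever the later choices, the limiting law $\mu_\infty$ has $\mu_\infty^{\otimes n_k}$ within total variation $1/10$ of $\mu_k^{\otimes n_k}$. This is possible because the unnormalised densities are bounded by one and differ only on $|x|\le r_{k+1}$.

The density of $\mu_\infty$ is symmetric, is locally bounded below on $0<|x|\le1$, and tends to zero at the origin. So $\mu_\infty$ has two anchored clusters of mass $1/2$, and in expectation half of the pairs should be joined. At every $n_k$ the rule joins at least $8/10$ of them in expectation. Its expected loss is therefore at least $3/10$, a contradiction.
\end{proof}

\end{document}
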